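# Decentralized Natural Policy Gradient for the Coupled Mean-Field Linear Quadratic Regulator with One Averaging Step and Global Linear Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized learning, the agents of a team hold different policies while they act on one shared system. For the mean-field linear quadratic regulator (LQR), Liu, Yang, Lu and Wang gave an $O(1/k)$ best-iterate guarantee with communication at every iteration. Their guarantee scores each agent's policy as if the whole team used it. We analyze the cost that the coupled system actually incurs. In our method the agents compute one covariance-weighted average of their policies, and then take local natural gradient steps without further messages. For every number of agents and every stabilizing initial profile, all iterates stabilize the system, and the last iterate converges linearly to the centralized optimum at a network-independent rate. The guarantee persists when small errors break consensus, with no explicit dependence on the population size. At most $2D$ communication rounds are used on a graph of diameter $D$, whatever the target accuracy. Conversely, the coupled cost can have spurious strict local minima, and on every graph $\lfloor D/2\rfloor$ rounds are necessary for gradient-driven methods that never exceed the initial cost.

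**Keywords:** Multi-Agent Reinforcement Learning, Mean-Field Control, Natural Policy Gradient, Communication Complexity

## 1. Introduction

Mean-field models make cooperative multi-agent reinforcement learning tractable, because an optimal team can use one small policy that depends only on an agent's own state and the mean state (Arabneydi and Mahajan, 2016). Liu et al. asked how to learn this policy over a network with no central controller. Their Theorem 4.2 bounds the best-iterate sum of a cost error and a consensus error by $O(1/k)$. Its constants depend on the graph, and its parameter condition must hold along the whole sequence of iterates.

**Motivation of the coupled objective.** The cost in that theorem is the surrogate $\frac1n\sum_iC(\Theta^{(i)})$, where $C(\Theta)$ is the cost when *all* agents use $\Theta$. A linear rate for the surrogate is easy to obtain, since each agent can run a centralized method on its own. During learning, however, agent $i$ acts with $\Theta^{(i)}$ while its teammates use other policies. The local and mean-field dynamics then no longer separate. As we show, gradient domination can fail for this coupled system, and ordinary averaging of policies can destabilize it.

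Our contributions are as follows.

1. We construct a weighted average of policies that preserves stability and never increases the coupled cost (Lemma B.1).
2. We prove last-iterate linear convergence of the coupled cost from every stabilizing profile, with communication independent of the accuracy. The result allows correlated noise, inexact averaging and agent-specific gradient errors (Theorem 4.2).
3. We exhibit spurious local minima and derive a communication lower bound of matching order on every graph (Theorem 4.3).

**Related Work.** Fazel et al. (2018) and Bu et al. (2019) proved linear convergence of policy gradient methods for LQR. Carmona et al. (2019), Luo et al. (2019) and Fathi et al. (2020) extended this to mean-field and exchangeable teams, with one shared policy per population. Li et al. (2019) allow agent-specific gains in a coupled system, but guarantee only approximate stationarity. Plank and Zhang (2026) prove linear convergence of independent, locally normalized gradient steps to equilibria of finite-horizon games with decoupled dynamics. Lee and Matni (2026) obtain linear rates for federated LQR, with separate plants and repeated aggregation by a server.

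For general gradient-dominated objectives, decentralized linear rates are known (Yi et al., 2022). There the number of rounds must grow with the condition number, the inverse spectral gap and $\log(1/\epsilon)$ (Bai et al., 2024). Those results do not cover the coupled cost, and our bound of $2D$ rounds has none of these factors.

Several ideas below come from earlier work. Extracting a stable gain from second moments appears in Cohen et al. (2018, Theorem 4.2). Symmetrizing a convex team problem appears in Sanjari and Yüksel (2021), and Fisher-weighted averaging in Matena and Raffel (2022). Bad local minima are known for other structured controllers (Feng and Lavaei, 2019), and for finite MDPs whose policy class contains the optimum (Bhandari and Russo, 2024). Lower bounds based on graph distance, for restricted classes of methods, follow the approach of Scaman et al. (2017).

**Notations.** We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Let $\mathsf J=\mathbf 1\mathbf 1^\top/n$ and
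$$[X,Y]=(I-\mathsf J)\otimes X+\mathsf J\otimes Y.$$
We call such matrices *exchangeable*. They are exactly the block matrices invariant under permutations of the agents. They add, multiply and transpose componentwise, and $\|[X,Y]\|=\max\{\|X\|,\|Y\|\}$.

## 2. Problem Formulation

There are $n\ge2$ agents with states $x_t^{(i)}\in\mathbb R^d$, actions $u_t^{(i)}\in\mathbb R^m$ and mean state $\bar x_t$. The dynamics and team cost are
$$x_{t+1}^{(i)}=Ax_t^{(i)}+Bu_t^{(i)}+\bar A\bar x_t+w_t^{(i)},$$
$$c_t=\sum_{i=1}^n\Big(x_t^{(i)\top}Qx_t^{(i)}+u_t^{(i)\top}Ru_t^{(i)}+\bar x_t^\top\bar Q\bar x_t\Big).$$
Here $Q\succeq qI$, $Q+\bar Q\succeq qI$ and $R\succeq rI$ for some $q,r>0$. The discount factor is $\gamma\in(0,1)$.

Symbols without an agent index denote stacked vectors. The vectors $w_t$ are centered, i.i.d. over time and independent of $x_0$. We assume that
$$W=\mathbb E\,x_0x_0^\top+\frac{\gamma}{1-\gamma}\,\mathbb E\,w_0w_0^\top$$
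is finite and positive definite, and we put $\sigma=\lambda_{\min}(W)$ and $\chi=\|W\|/\sigma$. Different agents may have different and correlated disturbances. In the i.i.d. model of Liu et al. with centered initial states, $\chi$ does not depend on $n$.

Let $y^{(i)}=x^{(i)}-\bar x$ and $z^{(i)}=(y^{(i)};\bar x)$. Agent $i$ uses its own policy
$$u^{(i)}=M^{(i)}y^{(i)}+N^{(i)}\bar x=\Theta^{(i)}z^{(i)}.$$
We identify the *profile* $(\Theta^{(1)},\dots,\Theta^{(n)})$ with the matrix $K$ for which $u=Kx$. Profiles form a linear space $\mathcal S$. The *consensus* profiles, in which all policies agree, form the subspace $\mathcal S_0=\{[M,N]\}$.

Write $\langle f\rangle_K=\mathbb E\sum_{t\ge0}\gamma^tf_t$ under $K$, and let $C(K)=\langle c\rangle_K$. We call $K$ *stabilizing* if $\sqrt\gamma$ times its closed-loop matrix has spectral radius below one, which is equivalent to $C(K)<\infty$. In that case $C(K)=\operatorname{Tr}(P_KW)$, where $P_K$ is the cost-to-go matrix of Appendix A.

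Our goal is the optimal cost $C^*$ over all centralized controllers. It is attained at a consensus profile $K^*$ with cost-to-go matrix $P_*$.

## 3. The Approach and Algorithm

Ordinary consensus steps cannot handle general stabilizing profiles. Take $n=2$, $d=m=1$, $A=\bar A=0$, $B=1$ and $c\ge\gamma^{-1/2}$. The policies $\Theta^{(1)}=(c,3c)$ and $\Theta^{(2)}=(2c,-6c)$ give the closed loop
$$K=c\begin{pmatrix}2&1\\-4&-2\end{pmatrix},\qquad K^2=0.$$
This profile is stabilizing. Yet every convex combination of the two policies has $M\ge c$, and so has infinite cost when both agents adopt it.

We therefore average second moments. For a stabilizing profile $K$, define $\bar\Theta=(\bar M,\bar N)$ and $\bar K=[\bar M,\bar N]$ by
$$\bar M=\Big(\sum_i\langle u^{(i)}y^{(i)\top}\rangle_K\Big)\Big(\sum_i\langle y^{(i)}y^{(i)\top}\rangle_K\Big)^{-1},\qquad
\bar N=\Big(\sum_i\langle u^{(i)}\bar x^\top\rangle_K\Big)\Big(\sum_i\langle\bar x\bar x^\top\rangle_K\Big)^{-1}.\tag{3.1}$$
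The $i$-th summands involve only what agent $i$ observes. After averaging, agent $i$ follows its *local natural gradient*
$$G^{(i)}(K)=\tfrac12\,\nabla_{\Theta^{(i)}}C(K)\,\langle z^{(i)}z^{(i)\top}\rangle_K^{-1}.\tag{3.2}$$

**Communication Structure.** Agents exchange messages with their neighbors in synchronous rounds, on a connected undirected graph of diameter $D$. We consider two ways to evaluate (3.1).

- *Exact averaging.* Sum the moments along a breadth-first tree and broadcast the result. All agents adopt it after round $2D$.
- *Gossip.* Mix the four local moment matrices for $\tau$ rounds, using doubly stochastic weights $\mathsf A_s$ with $\|\mathsf A_s-\mathsf J\|\le1-g$ for some $g>0$. The weights may vary with $s$. Each agent then forms the two ratios from its own mixed moments.

### 3.1 The MF-ANPG Algorithm

**Algorithm 1: Mean-Field Averaged Natural Policy Gradient (MF-ANPG)**

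> **Input:** a stabilizing profile $K_{\rm in}$ and a step size $\eta$.
>
> **Averaging:** while $K_{\rm in}$ remains deployed, each agent obtains an exact or approximate copy $\Theta_0^{(i)}$ of the average (3.1) of $K_{\rm in}$.
>
> **Policy running and update:** for $k=0,1,\dots$, deploy $K_k=(\Theta_k^{(i)})_i$. Each agent obtains an estimate $\widehat G_k^{(i)}$ of $G^{(i)}(K_k)$ and sets
> $$\Theta_{k+1}^{(i)}=\Theta_k^{(i)}-\eta\,\widehat G_k^{(i)}.$$

As in the theorem of Liu et al., gradients of the team cost come from an oracle, and the cost of implementing it is not counted. Our oracle also supplies local second moments. It is queried only at the profile actually deployed.

## 4. Theoretical Results and Analysis

Our parameter condition involves only the starting point.

**Condition 4.1.** The profile $K_{\rm in}$ is stabilizing. With $\bar K$ its average (3.1), the parameters satisfy
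$$p\ge\|P_{\bar K}\|,\qquad h=\|R\|+\|B\|^2p,\qquad 0<\eta\le1/h.$$

Let $p_0=\|P_{K_{\rm in}}\|$. Lemma B.1 shows that $p=\chi(d+m\|R\|/r)\,p_0^3/q^2$ is always admissible. If the agents start from a common policy, then $\bar K=K_{\rm in}$. In that case $p=p_0$ is admissible, and it depends on neither $n$ nor $W$.

**Theorem 4.2.** Assume Condition 4.1, and let $\alpha=\eta r$ and $\mu=\alpha q/\|P_*\|$.

(a) With exact averaging and exact gradients, every $K_k$ is a stabilizing consensus profile, $C(K_{\rm in})\ge C(K_0)\ge C(K_1)\ge\cdots$, and
$$C(K_k)-C^*\le\frac pq\,e^{-\mu k}\,C^*.\tag{4.1}$$

(b) There are $\mathcal C,\delta>0$, with $\mathcal C$ and $\log(1/\delta)$ bounded by universal polynomials in
$$m,\ \chi,\ p,\ \|B\|,\ \|R\|,\ 1/q,\ 1/r,\tag{4.2}$$
for which the following holds. Suppose that $\max_i\|\Theta_0^{(i)}-\bar\Theta\|\le\delta$, and that $\varepsilon_k:=\max_i\|\widehat G_k^{(i)}-G^{(i)}(K_k)\|\le\delta$ for all $k$. Then every $K_k$ is stabilizing, and
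$$C(K_k)-C^*\le\mathcal C\Big(e^{-\mu k}+\frac{\bar\varepsilon_k^2}{\delta^2}\Big)C^*,\qquad
\bar\varepsilon_k=\frac\alpha2\sum_{j<k}\Big(1-\frac\alpha2\Big)^{k-1-j}\varepsilon_j.\tag{4.3}$$
Gossip achieves the required initial accuracy after
$$\tau=\Big\lceil g^{-1}\log\Big(2n+4n\delta^{-1}\sqrt{C(K_{\rm in})/(r\sigma)}\Big)\Big\rceil\tag{4.4}$$
rounds.

*Proof.* See Appendix D.3. □

With $\eta=1/h$, part (a) reaches relative error $\epsilon$ after $\lceil\frac{h\|P_*\|}{qr}\log\frac p{q\epsilon}\rceil$ gradient steps and $2D$ communication rounds in total. The consensus error is zero, so the left side of (4.1) is exactly the error measure of Liu et al., evaluated at the last iterate.

In part (b) the agents need not agree at any iteration. Still, whenever $\varepsilon_k\to0$, they converge to the exact optimum, so the averaging error is corrected without further messages. The tolerance $\delta$ is per agent, and it does not shrink with $n$ when the parameters (4.2) stay bounded. It may, however, be exponentially small in those parameters.

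We next show that the initial communication is needed. Allow messages of any size, and any finite number of deployments between rounds.

- A method is *safe* if no deployed profile costs more than the initial one.
- A method is *gradient-driven* if, after $t$ completed rounds, an agent keeps its initial policy whenever two conditions hold. First, all previously deployed profiles were stationary for $C$ on $\mathcal S$. Second, all agents within distance $t$ of it share its initial policy.

Methods whose updates combine gradients and differences of policies are gradient-driven. Exact MF-ANPG is both safe and gradient-driven, because (3.1) fixes consensus profiles.

**Theorem 4.3.** Fix $\gamma\in(0,1)$, $d=2$, $m=1$, and independent noises $w_t^{(i)}\sim N(0,I)$.

(a) For every $n\ge3$, there is an instance with independent initial states in which $C$ has a suboptimal strict local minimum on $\mathcal S$.

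(b) For every connected graph of diameter $D\ge2$, there are an instance and a suboptimal stabilizing initial profile that no safe gradient-driven method leaves before completing $\lfloor D/2\rfloor$ rounds.

*Proof.* See Appendix D.4. □

Thus, within this class of methods, the worst-case number of rounds needed for global convergence is $\Theta(D)$ on every such graph. The initial states in these instances are not identically distributed, and in (b) they may be correlated.

## 5. Conclusion

One weighted averaging step makes independent natural gradient updates converge globally and linearly on the coupled mean-field LQR. Among safe gradient-driven methods, the number of rounds is optimal up to a constant factor. We leave three questions open: whether spurious minima exist under i.i.d. initial states, whether $1/\delta$ can be made polynomial, and how many samples are needed to implement the oracle.

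## References

J. Arabneydi and A. Mahajan. Linear quadratic mean field teams: Optimal and approximately optimal decentralized solutions. arXiv:1609.00056, 2016.

Y. Bai, Y. Liu, and L. Luo. On the complexity of finite-sum smooth optimization under the Polyak–Łojasiewicz condition. arXiv:2402.02569, 2024.

J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. *Operations Research*, 2024.

J. Bu, A. Mesbahi, M. Fazel, and M. Mesbahi. LQR through the lens of first order methods: Discrete-time case. arXiv:1907.08921, 2019.

R. Carmona, M. Laurière, and Z. Tan. Linear-quadratic mean-field reinforcement learning: Convergence of policy gradient methods. arXiv:1910.04295, 2019.

A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour, and K. Talwar. Online linear quadratic control. arXiv:1806.07104, 2018.

V. Fathi, J. Arabneydi, and A. G. Aghdam. Reinforcement learning in linear quadratic deep structured teams: Global convergence of policy gradient methods. arXiv:2011.14393, 2020.

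M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.

H. Feng and J. Lavaei. On the exponential number of connected components for the feasible set of optimal decentralized control problems. *American Control Conference*, 2019.

J. Lee and N. Matni. Globally convergent federated LQR for heterogeneous dynamics. arXiv:2612.31165, 2026.

Y. Li, Y. Tang, R. Zhang, and N. Li. Distributed reinforcement learning for decentralized linear quadratic control: A derivative-free policy optimization approach. arXiv:1912.09135, 2019.

L. Liu, Z. Yang, Y. Lu, and Z. Wang. Decentralized policy gradient method for mean-field linear quadratic regulator with global convergence. Manuscript.

Y. Luo, Z. Yang, Z. Wang, and M. Kolar. Natural actor-critic converges globally for hierarchical linear quadratic regulator. arXiv:1912.06875, 2019.

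M. Matena and C. Raffel. Merging models with Fisher-weighted averaging. *NeurIPS*, 2022.

P. Plank and Y. Zhang. Learning distributed equilibria in linear-quadratic stochastic differential games: An $\alpha$-potential approach. arXiv:2602.16555, 2026.

S. Sanjari and S. Yüksel. Optimal solutions to infinite-player stochastic teams and mean-field teams. *IEEE Transactions on Automatic Control*, 2021.

K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

X. Yi, S. Zhang, T. Yang, T. Chai, and K. H. Johansson. Linear convergence of first- and zeroth-order primal–dual algorithms for distributed nonconvex optimization. *IEEE Transactions on Automatic Control*, 2022.

## Appendix A. Policy Gradient with Heterogeneous Policies

Put $\mathbf A=\sqrt\gamma\,[A,A+\bar A]$, $\mathbf B=\sqrt\gamma\,[B,B]$, $\mathbf Q=[Q,Q+\bar Q]$, $\mathbf R=[R,R]$ and $F_K=\mathbf A+\mathbf BK$. For stabilizing $K$, the matrices $P_K$ and $\Sigma_K=\langle xx^\top\rangle_K$ solve
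$$P_K=\mathbf Q+K^\top\mathbf RK+F_K^\top P_KF_K,\qquad\Sigma_K=W+F_K\Sigma_KF_K^\top.$$
Define $H_K=\mathbf R+\mathbf B^\top P_K\mathbf B$, $E_K=\mathbf RK+\mathbf B^\top P_KF_K$ and
$$\mathcal A_K(\Delta)=\Delta^\top E_K+E_K^\top\Delta+\Delta^\top H_K\Delta.$$

We recall the standard identities (Fazel et al., 2018). For $K'=K+\Delta$, expansion gives
$$\mathbf Q+K'^\top\mathbf RK'+F_{K'}^\top P_KF_{K'}-P_K=\mathcal A_K(\Delta).\tag{A.1}$$
If $K'$ is also stabilizing, then
$$P_{K'}-P_K=\sum_{t\ge0}(F_{K'}^t)^\top\mathcal A_K(\Delta)F_{K'}^t,\qquad C(K')-C(K)=\operatorname{Tr}\big(\Sigma_{K'}\mathcal A_K(\Delta)\big).\tag{A.2}$$
In particular, the unconstrained gradient of $C$ is $2E_K\Sigma_K$.

By Riccati theory, if a stabilizing gain exists, then there is a unique stabilizing $K^*$ with $E_{K^*}=0$. It is optimal, and $P_*\preceq P_K$ for all stabilizing $K$. Uniqueness and permutation invariance make it exchangeable. A subscript $*$ denotes evaluation at $K^*$.

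If $\|P_K\|\le s$, then $P_K\succeq qI$ and $F_K^\top P_KF_K\preceq(1-q/s)P_K$. Consequently,
$$\|K\|^2\le s/r,\qquad\sum_{t\ge0}\|F_K^t\|^2\le(s/q)^2,\qquad\sigma I\preceq\Sigma_K\preceq(s/q)^2\chi\sigma I.\tag{A.3}$$
Every profile can be written as $K=\operatorname{diag}(M^{(i)})[I,0]+\operatorname{diag}(N^{(i)})[0,I]$. Hence
$$\|K\|\le2\max_i\|\Theta^{(i)}\|.\tag{A.4}$$

Let $\Pi_K$ be the orthogonal projection onto $\mathcal S$ for the inner product $\operatorname{Tr}(X\Sigma_KY^\top)$.

**Lemma A.1.** The profile $(G^{(i)}(K))_i$ equals $\Pi_KE_K$. If $K\in\mathcal S_0$, then $\Pi_KE_K=E_K\in\mathcal S_0$.

*Proof.* The projection separates over agents. The $i$-th policy of $\Pi_KY$ is the regression coefficient
$$\langle(Yx)^{(i)}z^{(i)\top}\rangle_K\,\langle z^{(i)}z^{(i)\top}\rangle_K^{-1}.$$
The inverse exists because $\Sigma_K\succ0$ and $x\mapsto z^{(i)}$ is onto for $n\ge2$. The chain rule gives $\nabla_{\Theta^{(i)}}C=2\langle(E_Kx)^{(i)}z^{(i)\top}\rangle_K$, which proves the first claim. If $K$ is exchangeable, then so are $F_K$, $P_K$ and $E_K$. □

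## Appendix B. A Projection View on the Averaging Step

The coupled cost splits exactly into a consensus cost and a disagreement term.

**Lemma B.1.** Let $K$ be stabilizing, let $\bar K$ be given by (3.1), and put $\Delta=K-\bar K$ and $p_0=\|P_K\|$. Then $\bar K$ is stabilizing,
$$C(K)=C(\bar K)+\operatorname{Tr}\big(\Sigma_K\Delta^\top H_{\bar K}\Delta\big),\tag{B.1}$$
and $\|P_{\bar K}\|\le\chi(d+m\|R\|/r)\,p_0^3/q^2$.

*Proof.* Write $\Sigma=\Sigma_K$. Since $\sum_iy^{(i)}=0$, formula (3.1) solves the normal equations
$$\operatorname{Tr}(\Delta\Sigma U^\top)=0\qquad\text{for all }U\in\mathcal S_0.\tag{B.2}$$
Let $\operatorname{sym}$ average a block matrix over all permutations of the agents. It preserves traces and the semidefinite order, and it commutes with multiplication by exchangeable matrices. Taking $U=\operatorname{sym}(\Delta\Sigma)$ in (B.2) shows that $\operatorname{sym}(\Delta\Sigma)=0$.

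Put $\Sigma'=\operatorname{sym}\Sigma$, and symmetrize the equation $\Sigma=W+(F_{\bar K}+\mathbf B\Delta)\Sigma(F_{\bar K}+\mathbf B\Delta)^\top$. The cross terms vanish, leaving
$$\Sigma'-F_{\bar K}\Sigma'F_{\bar K}^\top=\operatorname{sym}W+\mathbf B\operatorname{sym}(\Delta\Sigma\Delta^\top)\mathbf B^\top\succeq\sigma I.\tag{B.3}$$
As $\Sigma'\succ0$, the profile $\bar K$ is stabilizing. Now apply (A.2) at $\bar K$. Its linear term vanishes by (B.2), because $E_{\bar K}\in\mathcal S_0$. This proves (B.1).

For the norm bound, let a subscript $j\in\{1,2\}$ select a component of an exchangeable matrix. Pairing component $j$ of (B.3) with $(P_{\bar K})_j$ gives
$$\sigma\operatorname{Tr}(P_{\bar K})_j\le\operatorname{Tr}(\mathbf Q_j\Sigma_j')+\operatorname{Tr}(R\bar K_j\Sigma_j'\bar K_j^\top).$$
The same cancellation of cross terms gives $\bar K\Sigma'\bar K^\top\preceq\operatorname{sym}(K\Sigma K^\top)$. The right side above is therefore at most $(d\|\mathbf Q\|+m\|R\|\|K\|^2)\|\Sigma\|$. The bound follows from $\|\mathbf Q\|\le p_0$ and (A.3). □

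**Lemma B.2.** After the number of gossip rounds in (4.4), $\|\Theta_0^{(i)}-\bar\Theta\|\le\delta$ for all $i$.

*Proof.* Fix $i$. The product of the mixing matrices is within $e^{-g\tau}$ of $\mathsf J$. So agent $i$ gives agent $j$ the weight $(1+\omega_j)/n$, where $|\omega_j|\le\omega:=ne^{-g\tau}\le1/2$.

Take either $(\theta,s_j)=(\bar M,y^{(j)})$ or $(\theta,s_j)=(\bar N,\bar x)$. Let $v_j=u^{(j)}-\theta s_j$ and $V=\sum_j\langle s_js_j^\top\rangle$, with moments taken under $K_{\rm in}$. In both cases $V\succeq\sigma I$. By least squares,
$$\sum_j\langle v_js_j^\top\rangle=0,\qquad\sum_j\langle\|v_j\|^2\rangle\le\sum_j\langle\|u^{(j)}\|^2\rangle\le C(K_{\rm in})/r.$$
The error in agent $i$'s ratio is therefore $\big(\sum_j\omega_j\langle v_js_j^\top\rangle\big)\widetilde V^{-1}$, where $\widetilde V=\sum_j(1+\omega_j)\langle s_js_j^\top\rangle\succeq V/2$. By Cauchy–Schwarz,
$$\Big\|\sum_j\omega_j\langle v_js_j^\top\rangle V^{-1/2}\Big\|\le\omega\sqrt{C(K_{\rm in})/r}.$$
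Also $\|V^{1/2}\widetilde V^{-1}\|\le2/\sqrt\sigma$. The two errors thus sum to at most $4\omega\sqrt{C(K_{\rm in})/(r\sigma)}\le\delta$. □

## Appendix C. Proof Sketch

**Geometry of the consensus subspace.** By Lemma A.1, exact local natural gradients coincide across agents at a consensus profile, even when the agents have different covariances. The exact iterates therefore follow a centralized reference path.

**Progress of independent iterations.** We compare the inexact iterates with this path in spectral norm, because Frobenius estimates would lose a factor $\sqrt n$. The projection $\Pi_K$ is bounded in spectral norm independently of $n$, and the linearized update couples the agents only through a matrix of rank at most $m$. The remaining first-order perturbations are summable along the reference path.

**Spurious minima.** We penalize the mean action heavily and let two groups of agents cancel each other's actions. Cancellation over time forces both groups to use specific nonzero gains, which neither can abandon alone.

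## Appendix D. Detailed Proof of Main Results

Sections D.1–D.3 assume Condition 4.1. We write $a\lesssim b$ when $a$ is at most $b$ times a universal polynomial in (4.2). Set $\ell=(2p/q)^2$ and $\kappa=\ell\chi$. By (A.3), $\|P_K\|\le2p$ implies
$$\sum_t\|F_K^t\|^2\le\ell,\qquad\sigma I\preceq\Sigma_K\preceq\kappa\sigma I.$$
Note also that $\|P_*\|\le p$ and $0<\mu\le\alpha\le1$.

### D.1 The Reference Path

The next lemma is the centralized argument of Fazel et al. (2018) and Bu et al. (2019), carried out in the semidefinite order so that $W$ does not appear.

**Lemma D.1.** Let $\bar K_0=\bar K$ and $\bar K_{k+1}=\bar K_k-\eta E_{\bar K_k}$. These are stabilizing consensus profiles, the matrices $P_{\bar K_k}$ are nonincreasing, and
$$P_{\bar K_k}-P_*\preceq\frac pq(1-\mu)^kP_*,\qquad a_k:=\|\bar K_k-K^*\|\le\frac p{\sqrt{qr}}\,e^{-\mu k/2}.$$

*Proof.* Suppose that $K=\bar K_k$ is a stabilizing consensus profile with $\|P_K\|\le p$. Then $K'=K-\eta E_K\in\mathcal S_0$. Since $H_K\preceq hI$, we have $\mathcal A_K(-\eta E_K)\preceq-\eta E_K^\top E_K$. By (A.1), $P_K-F_{K'}^\top P_KF_{K'}\succeq qI$, so $K'$ is stabilizing. By (A.2),
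$$P_{K'}\preceq P_K-\eta E_K^\top E_K.$$
Let $X=P_K-P_*$. Applying (A.2) to $K$ and $K^*$ and completing the square gives
$$X-F_*^\top XF_*=-\mathcal A_K(K^*-K)\preceq E_K^\top H_K^{-1}E_K\preceq E_K^\top E_K/r.$$
Hence $P_{K'}-P_*\preceq(1-\alpha)X+\alpha F_*^\top XF_*$.

Since $F_*^\top P_*F_*\preceq(1-q/\|P_*\|)P_*$, a bound $X\preceq cP_*$ implies $P_{K'}-P_*\preceq c(1-\mu)P_*$. Initially $c=p/q$ is valid. Finally, (A.2) at $K^*$ gives $X\succeq r(K-K^*)^\top(K-K^*)$, which bounds $a_k$. □

### D.2 Lemmas for Profiles Away from Consensus

**Lemma D.2 (Bounded projection).** If $\|P_K\|\le2p$, then $\|\Pi_KY\|\le4\kappa\|Y\|$ for every $Y\in\mathbb R^{nm\times nd}$.

*Proof.* Write $\Pi_KY=\operatorname{diag}(M^{(i)})+LU$, where $U=\mathbf 1^\top\otimes I_d$ and $L\in\mathbb R^{nm\times d}$.

Block row $i$ of $(\Pi_KY)\Sigma_K^{1/2}$ equals block row $i$ of $Y\Sigma_K^{1/2}$ times an orthogonal projector. So block row $i$ of $\Pi_KY$ has norm at most $\sqrt\kappa\|Y\|$. For $j\ne i$, it maps $(e_i-e_j)\otimes v$ to $M^{(i)}v$. Thus $\|M^{(i)}\|\le\sqrt{2\kappa}\|Y\|$.

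Every matrix $L'U$ lies in $\mathcal S$, so $(Y-\Pi_KY)\Sigma_KU^\top=0$. Hence $LU\Sigma_K^{1/2}$ equals $(Y-\operatorname{diag}(M^{(i)}))\Sigma_K^{1/2}$ times the orthogonal projector onto the row space of $U\Sigma_K^{1/2}$. It follows that $\|LU\|\le\sqrt\kappa(1+\sqrt{2\kappa})\|Y\|$. Adding the two bounds and using $\kappa\ge1$ proves the claim. □

**Lemma D.3 (Linearized update).** Define $\mathcal T\Delta=\Delta-\eta\Pi_*(H_*\Delta)$ on $\mathcal S$, and let $L_1=1+16(h/r)\sqrt{m\kappa}$. Then
$$\|\mathcal T^k\Delta\|\le L_1(1-3\alpha/4)^k\|\Delta\|.$$

*Proof.* Write $H_*=[H,\bar H]$, so that $rI\preceq H,\bar H\preceq hI$. Let $\|\Delta\|_\Sigma=\|\Delta\Sigma_*^{1/2}\|_F$, which is at least $\sqrt\sigma\|\Delta\|$. Since $\mathcal T\Delta=\Pi_*((I-\eta H_*)\Delta)$, the map $\mathcal T$ contracts $\|\cdot\|_\Sigma$ by the factor $1-\alpha$.

The map $\mathcal T_0\Delta=(I-\eta I\otimes H)\Delta$ preserves $\mathcal S$ and contracts the spectral norm by the same factor. The difference of the two maps is
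$$(\mathcal T-\mathcal T_0)\Delta=-\eta\,\Pi_*\big((\mathsf J\otimes(\bar H-H))\Delta\big).$$
The argument of $\Pi_*$ has rank at most $m$ and norm at most $h\|\Delta\|$. Therefore $\|(\mathcal T-\mathcal T_0)\Delta\|_\Sigma\le\eta h\sqrt{m\kappa\sigma}\,\|\Delta\|$.

For $k\ge1$, the expansion $\mathcal T^k=\mathcal T_0^k+\sum_{j<k}\mathcal T^{k-1-j}(\mathcal T-\mathcal T_0)\mathcal T_0^j$ now gives
$$\|\mathcal T^k\Delta\|\le\Big((1-\alpha)^k+\frac hr\sqrt{m\kappa}\;k\alpha(1-\alpha)^{k-1}\Big)\|\Delta\|.$$
To finish, use $1-\alpha\le(1-\alpha/4)(1-3\alpha/4)$, together with $k\alpha(1-\alpha/4)^{k-1}\le4$ and $1-3\alpha/4\ge1/4$. □

**Lemma D.4 (Linearization error).** There are $\beta_0\in(0,1]$ and $L_2\ge1$, with $1/\beta_0\lesssim1$ and $L_2\lesssim1$, such that the following holds. Let $K'$ be stabilizing with $\|P_{K'}\|\le p$, and let $\|\Delta\|\le\beta_0$. Then $K=K'+\Delta$ is stabilizing, $\|P_K\|\le2p$, and
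$$\|\Pi_K(E_K-E_{K'})-\Pi_*(H_*\Delta)\|\le L_2\|\Delta\|\big(\|K'-K^*\|+\|\Delta\|\big).$$

*Proof.* By (A.3), $\|E_{K'}\|\lesssim1$. Choose $\beta_0$ so that $\|\mathcal A_{K'}(\Delta)\|\le q/2$ for all admissible $K'$ and $\Delta$. Then (A.1) gives
$$P_{K'}-F_K^\top P_{K'}F_K\succeq\tfrac12(\mathbf Q+K^\top\mathbf RK).$$
So $K$ is stabilizing and $P_K\preceq2P_{K'}$.

Let $a=\|K'-K^*\|$, which is at most $2\sqrt{p/r}$. The definition of $E_K$ and (A.2) give
$$E_K-E_{K'}=H_{K'}\Delta+\mathbf B^\top(P_K-P_{K'})F_K,\qquad\|P_K-P_{K'}\|\le\ell\|\Delta\|\big(2\|E_{K'}\|+h\|\Delta\|\big).$$
The same formulas hold with $(K',K^*)$ in place of $(K,K')$. Since $E_{K^*}=0$, they give $\|P_{K'}-P_*\|\le\ell ha^2$, and then $\|E_{K'}\|\lesssim a$ and $\|H_{K'}-H_*\|\lesssim a$. Substituting these bounds yields
$$\|E_K-E_{K'}-H_*\Delta\|\lesssim\|\Delta\|(a+\|\Delta\|).\tag{D.1}$$

It remains to compare the two projections. We have
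$$\Sigma_K-\Sigma_*=\sum_{t\ge0}F_K^t\big(F_K\Sigma_*F_K^\top-F_*\Sigma_*F_*^\top\big)(F_K^t)^\top,$$
so $\|\Sigma_K-\Sigma_*\|\lesssim\sigma(a+\|\Delta\|)$.

Let $Y=H_*\Delta-\Pi_*(H_*\Delta)$. Lemma D.2 gives $\|Y\|\lesssim\|\Delta\|$. Since $\operatorname{Tr}(Y\Sigma_*Z^\top)=0$ for all $Z\in\mathcal S$, we have $\Pi_K(Y\Sigma_*\Sigma_K^{-1})=0$. Therefore
$$(\Pi_K-\Pi_*)(H_*\Delta)=\Pi_KY=\Pi_K\big(Y(\Sigma_K-\Sigma_*)\Sigma_K^{-1}\big).$$
Applying Lemma D.2 to this expression and to (D.1) completes the proof. □

### D.3 Proof of Theorem 4.2

*Proof.* For part (a), Lemma A.1 gives $K_k=\bar K_k$. The claims follow from (B.1) and Lemma D.1, after taking traces against $W$.

For part (b), define
$$\beta=\min\Big\{\beta_0,\frac r{4L_1L_2}\Big\},\qquad\Gamma=\exp\Big(\frac{8L_1L_2p^2}{(qr)^{3/2}}\Big),\qquad\delta=\frac\beta{2\Gamma L_1(1+2/r)}.$$
Then $\log(1/\delta)\lesssim1$. Lemma D.1 and the inequality $1-e^{-\mu/2}\ge\mu/4$ give $\eta\sum_ka_k\le4p^2/(qr)^{3/2}$. Hence
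$$\prod_{k\ge0}\exp(2\eta L_1L_2a_k)\le\Gamma.\tag{D.2}$$

Let $\Delta_k=K_k-\bar K_k$, and let $\zeta_k\in\mathcal S$ be the profile of gradient errors. By (A.4), $\|\Delta_0\|\le2\delta$ and $\|\zeta_k\|\le2\varepsilon_k$. Since $E_{\bar K_k}\in\mathcal S$, whenever $K_k$ is stabilizing we have
$$\Delta_{k+1}=\Delta_k-\eta\Pi_{K_k}(E_{K_k}-E_{\bar K_k})-\eta\zeta_k=:\mathcal T\Delta_k+\xi_k,$$
with $\xi_k\in\mathcal S$. Define $b_0=2L_1\delta$ and $b_{k+1}=(1-3\alpha/4)b_k+L_1\|\xi_k\|$. Lemma D.3 gives $\|\Delta_k\|\le b_k$ for as long as the iterates are defined.

We prove by induction that $b_k\le\beta$. This holds for $k=0$. Suppose it holds for all $j\le k$. By Lemma D.4, each such $K_j$ is stabilizing, and
$$\|\xi_j\|\le\eta L_2b_j(a_j+b_j)+2\eta\varepsilon_j.$$
Since $\eta L_1L_2\beta\le\alpha/4$ and $1-\alpha/2\ge1/2$, it follows that
$$b_{j+1}\le(1-\alpha/2)\,e^{2\eta L_1L_2a_j}\,b_j+2L_1\eta\varepsilon_j.$$
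Iterating and using (D.2), we get
$$b_{k+1}\le2\Gamma L_1\Big((1-\alpha/2)^{k+1}\delta+\frac2r\bar\varepsilon_{k+1}\Big).\tag{D.3}$$
As $\bar\varepsilon_{k+1}\le\delta$, the right side is at most $\beta$. This closes the induction, so every $K_k$ is stabilizing with $\|P_{K_k}\|\le2p$.

Because $\mu\le\alpha$, inequality (D.3) and Lemma D.1 give
$$\|K_k-K^*\|\le a_k+b_k\le\Big(\frac p{\sqrt{qr}}+1\Big)e^{-\mu k/2}+\frac{\bar\varepsilon_k}\delta.$$
Finally, (A.2) at $K^*$ and the bound $C^*\ge q\operatorname{Tr}W$ yield
$$C(K_k)-C^*\le\ell h\|K_k-K^*\|^2\operatorname{Tr}W\le\frac{\ell h}q\|K_k-K^*\|^2\,C^*.$$
This proves (4.3) with $\mathcal C=2(\ell h/q)(1+p/\sqrt{qr})^2$. The gossip claim is Lemma B.2. □

### D.4 Proof of Theorem 4.3

Partition the agents into nonempty sets $I_1,I_2,I_3$ of sizes $n_1,n_2,n_3$, and fix $i_1\in I_1$ and $i_2\in I_2$. A superscript $I_j$ denotes an average over $I_j$. With $e_1,e_2$ the standard basis of $\mathbb R^2$, define the row vector $\phi$ by
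$$\phi x=e_1^\top x^{I_1}-e_2^\top x^{I_2}.$$
Let $T$ be the orthogonal projector onto $\ker\phi$. For $\lambda\ge1$, take
$$A=\begin{pmatrix}0&0\\0&1/2\end{pmatrix},\qquad B=\begin{pmatrix}1\\1\end{pmatrix},\qquad\bar A=-A,\qquad R=1,\qquad P=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},$$
$$Q=P-\gamma A^\top PA\succ0,\qquad\bar Q=(1+\lambda)P-Q\succ0,\qquad\mathbb E\,x_0x_0^\top=\lambda T.$$
Call a profile *separated* if $\|M^{(i_1)}-M^{(i_2)}\|\ge1/4$.

**Lemma D.5.** For large $\lambda$, the cost $C$ has a unique minimizer $K^\dagger$ among separated profiles. It is stabilizing, suboptimal, constant on each $I_j$, and a strict local minimum on $\mathcal S$.

*Proof.* **Step 1: the excess cost.** We have $B^\top PA=0$ and $B^\top PB=1$. At $K=0$, the cost-to-go matrix is $[P,(1+\lambda)P]$ and $E_0=0$. Thus $K^*=0$ and $H_*=(1+\gamma)I+\gamma\lambda\mathsf J$.

Put $\gamma'=\gamma/(1-\gamma)$, so that $W=\lambda T+\gamma'I$. For stabilizing $K$, (A.2) gives
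$$\Psi_\lambda(K):=\frac{C(K)-C^*}\lambda=\lambda f_0(K)+f_1(K)+\frac{f_2(K)}\lambda,$$
where
$$f_0=\frac\gamma n\sum_{t\ge0}\|\mathbf 1^\top KF_K^tT\|^2,$$
$$f_1=(1+\gamma)\sum_{t\ge0}\|KF_K^tT\|_F^2+\frac{\gamma\gamma'}n\sum_{t\ge0}\|\mathbf 1^\top KF_K^t\|^2,$$
$$f_2=(1+\gamma)\gamma'\sum_{t\ge0}\|KF_K^t\|_F^2.$$
These three functions do not depend on $\lambda$ and are smooth on the stabilizing set. As series of nonnegative polynomials, they are lower semicontinuous on all of $\mathcal S$.

The map $K\mapsto KT$ is injective on $\mathcal S$. Indeed, a row that vanishes on $\ker\phi$ is a multiple of $\phi$. A nonzero multiple of $\phi$ has three distinct agent blocks, whereas a row of a profile has at most two.

**Step 2: the cancelling profiles.** Define the affine space
$$\mathcal Z=\{K\in\mathcal S:\ \mathbf 1^\top KT=0,\ \phi F_KT=0\}.$$
The first equation says that $\mathbf 1^\top K=c\phi$ for some scalar $c$. Evaluating it on states with $\bar x=0$ shows that, for some row vector $M$,
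$$M^{(i)}=M+\frac c{n_1}e_1^\top\ \text{ on }I_1,\qquad M^{(i)}=M-\frac c{n_2}e_2^\top\ \text{ on }I_2,\qquad M^{(i)}=M\ \text{ on }I_3.\tag{D.4}$$
The second equation says that $\phi F_K=\sqrt\gamma\rho\,\phi$ for some scalar $\rho$. Equivalently,
$$u^{I_1}-u^{I_2}-\tfrac12e_2^\top y^{I_2}=\rho\,\phi x\qquad\text{for all }x.$$
Since $I_3\ne\emptyset$, the vectors $y^{I_1}$, $y^{I_2}$ and $\bar x$ vary independently. Comparing the coefficients of the first two gives
$$M=0,\qquad\frac c{n_1}=\rho,\qquad\frac c{n_2}=\frac12-\rho,\qquad\text{so}\quad\rho=\frac{n_2}{2(n_1+n_2)}\in(0,\tfrac12).$$
The remaining conditions are $\sum_iN^{(i)}=c(e_1-e_2)^\top$ and $N^{I_1}-N^{I_2}=\rho(e_1-e_2)^\top$, and they are solvable.

So $\mathcal Z$ is nonempty, and $c$, $\rho$ and all $M^{(i)}$ are constant on it. On $\mathcal Z$,
$$\|M^{(i_1)}-M^{(i_2)}\|=\|(\rho,\tfrac12-\rho)\|>\tfrac14.$$
Also $f_0=0$ on $\mathcal Z$. Conversely, let $K$ be separated with $f_0(K)=0$. The term $t=0$ gives (D.4) with $c\ne0$, and the term $t=1$ then gives $\phi F_KT=0$. Hence $K\in\mathcal Z$.

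**Step 3: the cost on $\mathcal Z$.** Let $K\in\mathcal Z$. A noiseless trajectory that starts in $\ker\phi$ stays there and has zero mean action. It therefore satisfies
$$\bar x_{t+1}=0,\qquad y_{t+1}^{(i)}=(A+BM^{(i)})y_t^{(i)}+BN^{(i)}\bar x_t.$$
Each $A+BM^{(i)}$ is triangular, with eigenvalues in $\{0,\rho,1/2\}$. The closed-loop eigenvalue on the quotient by $\ker\phi$ is $\rho$. Thus $K$ is stabilizing.

Along these trajectories, $\bar x_t=0$ for $t\ge1$, so every action is an affine function of $K\in\mathcal Z$. The first sum in $f_1$ is therefore a convex quadratic on $\mathcal Z$. Its Hessian is positive definite, because $K\mapsto KT$ is injective. The second sum is constant on $\mathcal Z$. Let $K^\circ$ be the unique minimizer of $f_1$ on $\mathcal Z$.

**Step 4: local strict convexity.** Write a profile as $K^\circ+v+\nu$, with $v$ parallel to $\mathcal Z$ and $\nu$ Frobenius-orthogonal to it. The function $f_0$ and its gradient vanish on $\mathcal Z$. So near $K^\circ$, Taylor's formula gives $f_0=\nu^\top\Lambda(v,\nu)\nu$ for a smooth symmetric matrix $\Lambda$.

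We claim that $\Lambda(0,0)\succ0$. The first two terms of $f_0$ form a positive multiple of the squared norm of $(\mathbf 1^\top KT,\ \mathbf 1^\top KF_KT)$. The differential of this map at $K^\circ$ is
$$\Delta\mapsto\big(\mathbf 1^\top\Delta T,\ \ \mathbf 1^\top\Delta F_{K^\circ}T+c\,\phi\mathbf B\Delta T\big).$$
Since $F_{K^\circ}T=TF_{K^\circ}T$ and $c\ne0$, its kernel is $\{\Delta\in\mathcal S:\mathbf 1^\top\Delta T=0,\ \phi\mathbf B\Delta T=0\}$. This is exactly the direction space of $\mathcal Z$, which proves the claim.

Now use the rescaled coordinates $K=K^\circ+v+\nu/\sqrt\lambda$. As $\lambda\to\infty$, the function $\Psi_\lambda$ converges in $C^2$, on a fixed neighborhood of $(v,\nu)=0$, to
$$\nu^\top\Lambda(v,0)\nu+f_1(K^\circ+v).$$
This limit has a positive definite Hessian at the origin. Hence there is a fixed closed ball $\mathcal B$ about the origin on which $\Psi_\lambda$ is strictly convex for all large $\lambda$. We choose $\mathcal B$ small enough that all its profiles are stabilizing and separated.

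**Step 5: localization.** Let $\mathcal L_\lambda$ be the set of separated stabilizing profiles with $\Psi_\lambda(K)\le\Psi_\lambda(K^\circ)$. Take any sequence $\lambda\to\infty$ and any $K_\lambda\in\mathcal L_\lambda$. Then
$$\lambda f_0(K_\lambda)+f_1(K_\lambda)\le f_1(K^\circ)+o(1).\tag{D.5}$$
The sequence is bounded, because $f_1(K)\ge\|KT\|_F^2$. By lower semicontinuity, every limit point is separated and satisfies $f_0=0$ and $f_1\le f_1(K^\circ)$. By Steps 2 and 3, it equals $K^\circ$.

Thus $K_\lambda\to K^\circ$, and (D.5) then gives $\lambda f_0(K_\lambda)\to0$. Since $\Lambda(0,0)\succ0$, the rescaled coordinates of $K_\lambda$ tend to zero. Therefore $\mathcal L_\lambda$ lies in the interior of $\mathcal B$ for all large $\lambda$.

Let $K^\dagger$ be the unique minimizer of $\Psi_\lambda$ on $\mathcal B$. It belongs to $\mathcal L_\lambda$, so it is an interior point of $\mathcal B$ and a strict local minimum. Any separated profile of no greater cost lies in $\mathcal L_\lambda\subset\mathcal B$, and so equals $K^\dagger$.

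Permutations within the sets $I_j$ are isometries that preserve $\Psi_\lambda$, $\mathcal Z$ and $K^\circ$, and hence $\mathcal B$. By uniqueness, they fix $K^\dagger$. Finally, $K^\dagger\ne0=K^*$, so $K^\dagger$ is suboptimal. □

*Proof of Theorem 4.3.* For part (a), apply Lemma D.5 with $n_1=n_2=1$. Let the two coordinates that appear in $\phi$ initially equal the constant $\sqrt{\lambda/2}$, and let all other coordinates be independent $N(0,\lambda)$. The agents' initial states are then independent, and $\mathbb E\,x_0x_0^\top=\lambda T$.

For part (b), choose $i_1,i_2$ at distance $D$, and put $t=\lfloor D/2\rfloor-1$. Let $I_1$ and $I_2$ be the balls of radius $t$ about these two agents. The balls are disjoint. On a shortest path from $i_1$ to $i_2$, the vertex at distance $t+1$ from $i_1$ lies in neither ball, so the remaining set $I_3$ is nonempty. Take $x_0\sim N(0,\lambda T)$ and start from $K^\dagger$.

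Consider a deployment made after at most $t$ rounds, and suppose inductively that all earlier deployed profiles equal $K^\dagger$. These profiles are stationary, and the initial policy is constant on each ball. A gradient-driven method therefore leaves the policies of $i_1$ and $i_2$ unchanged, so the new profile is separated. By safety, its cost is at most $C(K^\dagger)$. Lemma D.5 forces it to equal $K^\dagger$, which completes the induction. □

## Appendix E. Analysis of Computation and Communication Complexities

Each agent stores $O(md+d^2)$ numbers. Apart from the oracle call, one update solves a linear system of order $2d$ and takes $O(d^3+md^2)$ operations, whatever the agent's degree.

Each message contains at most $2md+2d^2$ numbers. Given a breadth-first tree, exact averaging sends $2(n-1)$ messages within $2D$ rounds. Building the tree from a designated root takes $O(D)$ further rounds. Gossip needs no tree and uses the number of rounds in (4.4). In both cases the update phase sends no messages, so the total communication does not depend on the target accuracy.
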